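# Rehearsal without Fresh Memory: Forgetting, Generalization and a Vanishing Similarity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal methods in continual learning (CL) revisit samples on which the model has already been trained. Deng et al. (2025) compared concurrent and sequential rehearsal in overparameterized linear regression under the assumption that the memory is redrawn at every task. We remove this assumption. For a buffer of reused samples with any data-independent eviction rule, we give exact expressions for the forgetting and generalization error of both methods. We then prove a closed form, with a remainder uniform in the number of tasks $T$, that covers every revisiting order and hybrid rehearsal.

Reuse changes the comparison. Let $p$ be the dimension, $n$ the number of samples per task and $M$ the memory size. With fresh memory, two noiseless unit-norm tasks must be a constant distance apart before sequential rehearsal wins. With stored memory, the threshold for the squared distance is of order $(n+M)/p$, and we find its leading constant for equidistant tasks. For orthonormal tasks, sequential rehearsal generalizes better for every $T$ once $p\ge C(n+M)$, and forgets less once $p\ge CnT$. The earlier guarantee needed fresh memory and $p$ of order $T^4n^2M^2$.

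## 1 Introduction

A continual learner meets its tasks one at a time, and fitting a new task tends to damage what it learned before. A standard remedy is to keep a small buffer of old samples. **Concurrent rehearsal** fits the buffer together with the new data. **Sequential rehearsal**, proposed by Deng et al. (2025), fits the new data first and then revisits the stored tasks in turn.

Deng et al. computed the forgetting and generalization error of both methods for Gaussian linear regression (their Theorem 5.1). They concluded that sequential rehearsal is preferable for sufficiently different tasks (their Theorems 5.3 and 5.5). Their buffer consists of new samples at each task, so every training step is independent of the current model. An actual buffer holds samples that helped to produce that model, and one sample may be fitted up to $T$ times.

*Question: What are the errors of concurrent and sequential rehearsal when the buffer holds previously used samples, and which method is then better?*

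Our contributions are as follows.

(1) We give exact expressions for both methods with stored memory, for all $T$ and all $p\ge n+M+2$ (Theorem 5.1). We also show that the error predicted by the fresh-memory model for identical tasks cannot be reached by gradient training on a stored buffer.

(2) Our main result is a closed form for the difference between concurrent rehearsal and any sequential or hybrid schedule (Theorem 5.2). It holds for arbitrary tasks whenever $p\ge C(n+M)$, and its remainder is uniform in $T$.

(3) We locate the similarity threshold between the two methods, with matching upper and lower bounds (Theorem 5.4). The threshold tends to zero as $p$ grows.

## 2 Related Work

**Empirical studies in CL.** Replay of stored samples is among the most effective ways to limit forgetting (Rebuffi et al., 2017; Rolnick et al., 2019). Verwimp et al. (2021) observed that repeated training on a buffer can overfit it. A fresh-memory model excludes this effect by construction.

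**Theoretical studies in CL.** Evron et al. (2022) related continual linear regression to alternating projections. Lin et al. (2023) obtained exact errors for Gaussian features without memory, and Deng et al. (2025) extended them to fresh memory. He et al. (2026) studied the effect of buffer size through formulas with the same contraction factor, $1-(n+M)/p$, as fresh concurrent rehearsal.

The closest work on stored samples concerns concurrent rehearsal. Banayeeanzade et al. (2025) derived exact errors for a buffer with a fixed number of samples from each task, accounting for the dependence between model and buffer. Zheng et al. (2024) also studied buffers in overparameterized linear models. We therefore treat Theorem 5.1(a) as a baseline and claim no priority for it. Mahdaviyeh et al. (2025) showed that concurrent replay can increase forgetting when tasks occupy different subspaces. To our knowledge, sequential and hybrid rehearsal have not been analyzed with stored samples.

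Our proofs use the classical equivalence between block projections and Gauss–Seidel iteration (Elfving, 1980), and the orthogonal Weingarten formula (Collins and Śniady, 2006).

## 3 Problem Setting

**Data model.** Task $t\in[T]$ has a deterministic ground truth $w_t^*\in\mathbb R^p$ and $n$ samples, indexed by a set $D_t$. For $i\in D_t$,
$$y_i=x_i^\top w_t^*+z_i,\qquad x_i\sim\mathcal N(0,I_p),\quad z_i\sim\mathcal N(0,\sigma^2).$$
All features and noises are independent.

**Memory.** The buffer at task $t$ is an index set $K_t$ of size $M_t\le M$, where $M\ge1$. The available samples are $A_t=K_t\cup D_t$. We require only
$$K_1=\emptyset,\qquad K_{t+1}\subseteq A_t .$$
The sets are deterministic. Randomized rules that ignore the data, such as reservoir sampling, are covered by conditioning.

Let $E_t=A_t\setminus K_{t+1}$ be the samples discarded after task $t$. At horizon $T$ we put $K_{T+1}=\emptyset$, so $E_T=A_T$. Quantities with an earlier horizon use the same convention at that horizon.

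**Performance metrics.** Let $w_t$ be the model after task $t$, with $w_0=0$, and put $\mathcal L_t(v)=\mathbb E\|w_t-v\|^2$. Forgetting and generalization error are
$$F_T=\frac1{T-1}\sum_{i<T}\big[\mathcal L_T(w_i^*)-\mathcal L_i(w_i^*)\big],\qquad G_T=\frac1T\sum_{i\le T}\mathcal L_T(w_i^*).$$
It thus suffices to find $\mathcal L_T(v)$ for every $T$ and $v$. We write
$$\nu=\frac np,\quad \mu=\frac Mp,\quad \delta=\nu+\mu,\quad \kappa_T=\mu\min\{1,\nu T\},\quad \omega_{t,T}=\prod_{s=t+1}^T\Big(1-\frac n{p-M_s}\Big).$$
The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

## 4 Sequential vs. Concurrent Rehearsal on Stored Samples

Gradient descent from $w$ on the squared loss of a sample set $J$ converges to
$$\mathcal P_J(w)=\arg\min\{\|w'-w\|:\ x_i^\top w'=y_i\text{ for all }i\in J\}.$$
A *schedule* specifies, for each $t$, a deterministic ordered partition $A_t=B_0\cup\dots\cup B_k$ with $D_t\subseteq B_0$, and sets
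$$w_t=\mathcal P_{B_k}\circ\dots\circ\mathcal P_{B_0}(w_{t-1}).$$

**Concurrent rehearsal** uses the single block $A_t$.

**Sequential rehearsal** uses $D_t$, followed by the nonempty sets among $K_t\cap D_1,\dots,K_t\cap D_{t-1}$.

**Hybrid rehearsal** puts some stored tasks in $B_0$ and revisits the others afterwards.

Let $R_t=A_t\setminus B_0$ be the revisited samples. For $i\in A_t$, let $\ell_t(i)$ be the number of samples in blocks after that of $i$. Let $n_t'=|D_t\cap E_t|$ be the number of new samples that are not stored.

## 5 Main Results

### 5.1 Characterization of Forgetting and Generalization Error

Write $d_{hk}=\|w_h^*-w_k^*\|^2$. Define the interference of a sample set $J$ and the weight of task $h$ by
$$\mathcal I(J)=\frac{|J|\sigma^2+\frac1p\sum_{h<k}|J\cap D_h|\,|J\cap D_k|\,d_{hk}}{p-|J|-1},\qquad a_{h,T}=\sum_{t\le T}\omega_{t,T}\frac{|E_t\cap D_h|}{p}.$$

**Theorem 5.1 (exact errors).** *Let $p\ge n+M+2$ and $v\in\mathbb R^p$.*

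*(a) Concurrent rehearsal satisfies*
$$\mathcal L^{\rm con}_T(v)=\omega_{0,T}\|v\|^2+\sum_{h\le T}a_{h,T}\|w_h^*-v\|^2+\sum_{t\le T}\omega_{t,T}\big[\mathcal I(A_t)-\mathcal I(K_{t+1})\big].$$
*Moreover $\sum_ha_{h,T}=1-\omega_{0,T}$, and the mean model is $u_T:=\mathbb Ew^{\rm con}_T=\sum_ha_{h,T}w_h^*$.*

*(b) List all blocks fitted by sequential rehearsal, in order, as $J_1,\dots,J_m$. Let $\Omega_1,\dots,\Omega_T$ be independent Haar orthogonal matrices. For $J_s\subseteq D_h$ put $\Pi_s=\Omega_h\,{\rm diag}(I_{|J_s|},0)\,\Omega_h^\top$. With $\tau_j=\frac{p-1}{(p-j)(p-j-1)}$, define*
$$W_h=\sum_{s:J_s\subseteq D_h}(I-\Pi_m)\cdots(I-\Pi_{s+1})\Pi_s,\qquad N_h=\Omega_h\,{\rm diag}(\tau_1,\dots,\tau_n,0,\dots,0)\,\Omega_h^\top .$$
*Then*
$$\mathcal L_T^{\rm seq}(v)=\|v\|^2-\frac2p\sum_h\mathbb E\,{\rm tr}(W_h)\langle w_h^*,v\rangle+\frac1p\sum_{h,k}\mathbb E\,{\rm tr}(W_h^\top W_k)\langle w_h^*,w_k^*\rangle+\sigma^2\sum_h\mathbb E\,{\rm tr}(W_h^\top W_hN_h).$$
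*The expected traces are finite sums, given by (B.1).*

*(c) Suppose a learner's $w_t$ depends only on the first $t$ tasks, and $w_t-w_{t-1}\in{\rm span}\{x_i:i\in A_t\}$. Then $\mathcal L_T(v)\ge\omega_{0,T}\|v\|^2$.*

By (a) and (c), concurrent rehearsal is optimal among these learners for identical noiseless tasks. If $M_t=M$ for $t\ge2$, the fresh-memory error $(1-\nu)(1-\delta)^{T-1}\|v\|^2$ equals $(1-\mu)^{T-1}$ times this optimum. Stored memory cannot attain it.

The number of terms in (b) grows very quickly with $T$, which makes that formula unsuitable for comparisons. The next theorem gives a closed form. Define
$$\gamma_{t,T}=\frac{2\,\omega_{t,T}\,n_t'\,|R_t|}{p^2},\qquad \chi_t=n\sum_{i\in E_t}\ell_t(i)+n_t'|R_t|(|R_t|+1),\qquad \xi_T=\frac{\omega_{0,T}}{p^3}\sum_{t=2}^T\chi_t,$$
$$\Delta(v)=\sigma^2+\max_h\big(\|w_h^*-v\|^2+|\langle v,w_h^*-v\rangle|\big).$$

**Theorem 5.2 (closed form, uniformly in $T$).** *Let $p\ge C(n+M)$. For every $T$, buffer rule, schedule, set of ground truths and $v\in\mathbb R^p$,*
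$$\mathcal L_T^{\rm con}(v)-\mathcal L_T(v)=\sum_{t=2}^T\gamma_{t,T}\big(\langle w_t^*-v,\ w_t^*-u_{t-1}\rangle+\sigma^2\big)-\xi_T\|v\|^2+O\Big(\kappa_T\sqrt\delta\,\big[\Delta(v)+\delta\|v\|^2\big]\Big).$$

The first term is the effect of revisiting when tasks differ or labels are noisy. Its scale is $\kappa_T\Delta(v)$. The second is the cost of discarding samples that are no longer fitted exactly. Its scale is $\kappa_T\delta\|v\|^2$. The remainder is $\sqrt\delta$ times the sum of these scales, so the formula stays informative for nearly identical tasks.

**Outline of proof.** Let $g_t=\mathcal P_{A_t}(w_t)-w_t$ be the correction that would make $w_t$ fit all available samples. The component of the error orthogonal to the buffer obeys an exact scalar recursion (Lemma A.2). This reduces the gap to a discounted sum of two moments of $g_t$.

We express $g_t$ through the block upper-triangular part of a Gram matrix, and show that it inherits only a small fraction of $g_{t-1}$. This controls the dependence on the past uniformly in time. We then expand once for general tasks and once, to higher order, for identical tasks. Rotation invariance joins the two expansions. The details are in Appendix D.

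### 5.2 Comparison Between Concurrent and Sequential Rehearsal

**Two-task case ($T=2$).** Here the exact answer is short.

**Proposition 5.3.** *Let $M_2=M$, $p\ge n+M+2$, $\sigma=0$ and $\|w_1^*\|=\|w_2^*\|=1$. With $\vartheta=\frac{p(p-n)}{(p-1)(p+2)}$,*
$$\frac{F_2^{\rm con}-F_2^{\rm seq}}{\nu\mu}=\Big[1+\frac p{p-n-M-1}-(1-\nu)\vartheta\Big]d_{12}-(1-\nu)\Big[\frac p{p-M}-\vartheta\Big].$$

As $p\to\infty$, sequential rehearsal forgets less exactly when $d_{12}>(1+o(1))(n+M+1)/p$. The corresponding fresh-memory threshold of Deng et al. tends to $1/2$.

**General case ($T\ge2$).** Call a buffer rule *regular* if $M\le n$ and, for $t\ge2$, it has $M_t=M$ and stores at most $n/2$ samples of task $t$. Equal allocation is regular: with rounding in favor of older tasks, it stores $\lfloor M/t\rfloor$ samples of task $t$.

Let $\bar d$ and $d_{\max}$ be the mean and maximum of $d_{ij}$ over $i<j$. Put $L=d_{\max}/\bar d$, with $L=1$ if all tasks coincide. We always have $L\le T-1$.

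**Theorem 5.4 (similarity threshold).** *Suppose the buffer rule is regular and the ground truths have unit norm.*

*(a) If $p\ge CnTL$, then each of $F_T^{\rm con}-F_T^{\rm seq}$ and $G_T^{\rm con}-G_T^{\rm seq}$ lies between*
$$\kappa_T\big[c(\bar d+\sigma^2)-C\delta\big]\qquad\text{and}\qquad\kappa_T\big[C(\bar d+\sigma^2)-c\delta\big].$$

*(b) If $p\ge C(n+M)$ and $d\le d_{ij}\le\frac32d$ for all $i\ne j$, then for every $T\ge2$,*
$$G_T^{\rm con}-G_T^{\rm seq}\ge\kappa_T\big[c(d+\sigma^2)-C\delta\big].$$

*(c) Let $p\ge C(n+M)$, $2\le T\le p$, $\sigma=0$, and $d_{ij}=d\in[0,2]$ for all $i\ne j$. Then $G_T^{\rm con}>G_T^{\rm seq}$ if and only if $d>d^*$, where*
$$d^*=\frac{2\xi_T}{\sum_{t=2}^T\gamma_{t,T}(1-\omega_{0,t-1}/T)}+O(\delta^{3/2}).$$

By (a), sequential rehearsal wins on both metrics for any fixed unit-norm tasks that are not all identical, once $p$ is large. For orthonormal tasks we have $L=1$ and $d=2$. Sequential rehearsal then forgets less when $p\ge CnT$, and generalizes better when $p\ge C(n+M)$.

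For $T=2$, part (c) gives $d^*=2(n+M+1)/p+O(\delta^{3/2})$. The fresh-memory threshold for the generalization error tends to $2/3$.

## 6 Implications for Rehearsal Order and Hybrid Rehearsal

Deng et al. asked how the revisiting order should be chosen. They also proposed a hybrid method that revisits only the dissimilar tasks.

In Theorem 5.2, $\gamma_{t,T}$ depends on the schedule only through $|R_t|$, and $\xi_T\lesssim\kappa_T\delta$. For a given buffer rule, two schedules that revisit the same number of samples at each task therefore differ in error by
$$O\big(\kappa_T[\sqrt\delta\,\Delta(v)+\delta\|v\|^2]\big).$$
Neither the order nor the choice of revisited tasks affects the leading term. A hybrid schedule that revisits a fixed fraction of the buffer receives that fraction of the leading term of sequential rehearsal. These statements concern schedules chosen without looking at the samples.

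## 7 Conclusion

We characterized concurrent, sequential and hybrid rehearsal when the buffer holds previously used samples. In the regimes of Theorem 5.4, concurrent rehearsal wins only if both the noise variance and the mean squared task distance are $O((n+M)/p)$.

Several limits remain. The absolute constants are not optimized. Our comparison of forgetting, unlike that of generalization, needs $p$ to grow with $T$. Data-dependent selection of stored samples is not covered.

## References

- Banayeeanzade, A., Soltanolkotabi, M., and Rostami, M. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025.
- Collins, B. and Matsumoto, S. On some properties of orthogonal Weingarten functions. *J. Math. Phys.*, 2009.
- Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
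- Deng, J., Wu, Q., Ju, P., Lin, S., Liang, Y., and Shroff, N. Unlocking the power of rehearsal in continual learning: A theoretical perspective. *ICML*, 2025.
- Elfving, T. Block-iterative methods for consistent and inconsistent linear equations. *Numer. Math.*, 1980.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- He, J., Bai, L., and Yang, X. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.
- Lin, S., Ju, P., Liang, Y., and Shroff, N. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
- Mahdaviyeh, Y., Lucas, J., Ren, M., Tolias, A. S., Zemel, R., and Pitassi, T. Replay can provably increase forgetting. *CoLLAs*, 2025.
- Rebuffi, S.-A., Kolesnikov, A., Sperl, G., and Lampert, C. H. iCaRL: Incremental classifier and representation learning. *CVPR*, 2017.
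- Rolnick, D., Ahuja, A., Schwarz, J., Lillicrap, T., and Wayne, G. Experience replay for continual learning. *NeurIPS*, 2019.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Verwimp, E., De Lange, M., and Tuytelaars, T. Rehearsal revealed: The limits and merits of revisiting samples in continual learning. *ICCV*, 2021.
- Zheng, G., Wang, P., and Shen, L. Towards understanding memory buffer based continual learning. Manuscript, 2024.

# Supplementary Materials

## A Supporting Lemmas

For an index set $J$, let $V_J$ have columns $(x_i)_{i\in J}$ and let $\Gamma_J=V_J^\top V_J$. Let $P_J$ be the orthogonal projection onto the span of these columns, and put $Q_J=I-P_J$. Define
$$b_J(v)=\mathcal P_J(v)-v=V_J\Gamma_J^{-1}(y_J-V_J^\top v).$$
For $J\subseteq J'$, the definitions give
$$\mathcal P_J(w)-v=Q_J(w-v)+b_J(v),\qquad P_Jb_{J'}(v)=b_J(v).\tag{A.1}$$

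Let $J,D'$ be disjoint and $H=V_{D'}^\top Q_JV_{D'}$. Block elimination gives
$$\mathcal P_{J\cup D'}(w)=\mathcal P_J(w)+Q_JV_{D'}e,\qquad e=H^{-1}\big(y_{D'}-V_{D'}^\top\mathcal P_J(w)\big).\tag{A.2}$$
Here $e$ is also the $D'$-part of $\Gamma_{J\cup D'}^{-1}(y_{J\cup D'}-V_{J\cup D'}^\top w)$.

We write $\mathcal F_t$ for the $\sigma$-field of the first $t$ tasks. The following formula appears in Banayeeanzade et al. (2025) and Deng et al. (2025). We include a short proof.

**Lemma A.1.** *If $N=|J|\le p-2$, then $\mathbb E\|b_J(v)\|^2=\frac1p\sum_h|J\cap D_h|\,\|w_h^*-v\|^2+\mathcal I(J)$.*

*Proof.* For $i\in J\cap D_h$ put $e_i=w_h^*-v$. Rotation invariance gives $\mathbb E[x_ix_j^\top\mid\Gamma_J]=(\Gamma_J)_{ij}I/p$. Hence
$$\mathbb E\|b_J(v)\|^2=\frac1p\sum_{i,j}\mathbb E\big[(\Gamma_J^{-1})_{ij}(\Gamma_J)_{ij}\big]\langle e_i,e_j\rangle+\sigma^2\,\mathbb E\,{\rm tr}\,\Gamma_J^{-1}.$$
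We have $(\Gamma_J^{-1})_{ii}=1/Z_1$ and $(\Gamma_J)_{ii}=Z_1+Z_2$, with independent $Z_1\sim\chi^2_{p-N+1}$ and $Z_2\sim\chi^2_{N-1}$. So the trace has mean $\frac N{p-N-1}$, and the diagonal coefficients are $1+\frac{N-1}{p-N-1}$.

Each row of coefficients sums to $1$. By exchangeability, the off-diagonal ones equal $-\frac1{p-N-1}$. Finally, $(N-1)\sum_i\|e_i\|^2-\sum_{i\ne j}\langle e_i,e_j\rangle=\sum_{i<j}\|e_i-e_j\|^2$. ∎

**Lemma A.2.** *For a learner as in Theorem 5.1(c), let $g_t=\mathcal P_{A_t}(w_t)-w_t$ and $Y_t=\|Q_{K_{t+1}}(w_t-v)\|^2$. Then*
$$Y_t=\beta_tY_{t-1}+\|Q_{K_{t+1}}(b_{A_t}(v)-g_t)\|^2,\tag{A.3}$$
*where $\beta_t\sim{\rm Beta}(\frac{p-M_t-n}2,\frac n2)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Consequently,*
$$\mathcal L_T(v)=\omega_{0,T}\|v\|^2+\sum_{t\le T}\omega_{t,T}\,\mathbb E\|Q_{K_{t+1}}(b_{A_t}(v)-g_t)\|^2.\tag{A.4}$$

*Proof.* By (A.1) and the span condition, $w_t-v=Q_{A_t}(w_{t-1}-v)+b_{A_t}(v)-g_t$. Apply $Q_{K_{t+1}}$. Since $K_{t+1}\subseteq A_t$, the first term is unchanged and the rest stays in the range of $P_{A_t}$. The two parts are therefore orthogonal.

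Given $\mathcal F_{t-1}$, the columns of $Q_{K_t}V_{D_t}$ span a uniform $n$-dimensional subspace of the range of $Q_{K_t}$. Thus $\|Q_{A_t}(w_{t-1}-v)\|^2=\beta_tY_{t-1}$. If $Y_{t-1}=0$, define $\beta_t$ using any $\mathcal F_{t-1}$-measurable unit vector in that range.

For (A.4), take expectations and use $Y_0=\|v\|^2$ and $Y_T=\|w_T-v\|^2$. ∎

**Lemma A.3.** *For every $t\le T$, $\ \sum_{s\le t}(1-\nu/32)^{t-s}(n+|E_s|)/p\lesssim\min\{1,\nu t\}$.*

*Proof.* We have $|E_s|=n+M_s-M_{s+1}$, so $\sum_{s\le t}|E_s|\le nt$. The weights increase with $s$ and are at most $1$. Summation by parts therefore bounds the weighted sum of $M_s-M_{s+1}$ by $M$. The remaining geometric series is $O(1)$. ∎

In the next two lemmas and in Appendix D, $\delta$ is below a small absolute constant. In particular, $p\ge2/\delta$ is large. Until Appendix D.5 we also assume that $\|v\|$, $\sigma$ and all $\|w_h^*\|$ are at most $1$.

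Write $|Z|_q=(\mathbb E\|Z\|^q)^{1/q}$, using the operator norm for matrices. Products are bounded by Hölder's inequality. For a standard Gaussian $k\times m$ matrix and bounded $q$, the Frobenius norm is $O(\sqrt{km})$ in $L^q$ and the operator norm is $O(\sqrt{k+m})$ in $L^q$.

**Lemma A.4.** *Let $N=|J|\le n+M$ and let $\Xi$ be a fixed $0/1$ matrix. Put $\theta_\Xi=\|\Xi\circ(\Gamma_J-pI)\|/p$, where $\circ$ is the entrywise product. For $q\le1000$,*
$$|\theta_\Xi|_q\lesssim\sqrt{N/p},\qquad \mathbb P(\theta_\Xi>\delta^{1/4})\le2e^{-c\sqrt p},\qquad |p\Gamma_J^{-1}|_q\lesssim1.$$
*For $q\le500$, we have $|p\Gamma_J^{-1}-I|_q\lesssim\sqrt\delta$ and $|b_J(v)|_q\lesssim\sqrt{N/p}$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a standard Gaussian vector $Z$ and a fixed matrix $B$ satisfy
$$\mathbb P\big(|Z^\top BZ-{\rm tr}B|>s\big)\le2\exp\big(-c\min\{s^2/\|B\|_F^2,\ s/\|B\|\}\big).$$
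For unit vectors $e,e'$, the quantity $e^\top(\Xi\circ(\Gamma_J-pI))e'$ is such a centered form, with $B=I_p\otimes(\Xi\circ ee'^\top)$. Here $\|B\|_F\le\sqrt p$ and $\|B\|\le1$. A union bound over two $1/4$-nets of size $9^N$ gives
$$\mathbb P\Big(\theta_\Xi>C\sqrt{(N+s)/p}+C(N+s)/p\Big)\le2e^{-s}.$$
Integration gives the first claim. Taking $s=cp\sqrt\delta\ge c\sqrt p$ gives the second.

Take $\Xi$ to be all ones. Outside an event of probability $2e^{-c\sqrt p}$ we have $\|p\Gamma_J^{-1}\|\le2$. On that event, use Cauchy–Schwarz and $|p\,{\rm tr}\,\Gamma_J^{-1}|_{2q}\lesssim p$. The latter holds because each diagonal entry of $\Gamma_J^{-1}$ is an inverse $\chi^2_{p-N+1}$ variable. This proves the third claim.

The last two claims follow from $p\Gamma_J^{-1}-I=\Gamma_J^{-1}(pI-\Gamma_J)$ and $\|b_J(v)\|\le\|\Gamma_J^{-1}\|^{1/2}\|y_J-V_J^\top v\|$. The entries of $y_J-V_J^\top v$ are centered Gaussians of variance at most $5$. ∎

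**Lemma A.5.** *Let $P=P_{K_t}$, $Q=I-P$, $J\subseteq K_t$ and $D'\subseteq D_t$. Put $X=V_{D'}$, $z=z_{D'}$ and $H=X^\top Q_JX$. For an $\mathcal F_{t-1}$-measurable vector $r$, define*
$$\psi=XH^{-1}(X^\top r+z),\qquad\tilde\psi=X(X^\top Qr+z)/p.$$
*For $2\le q\le64$,*
$$|P\psi|_q\lesssim\sqrt{\nu\mu}\,(|r|_q+1)+\sqrt{\nu\delta}\,|Pr|_q.$$
*If also $|r|_q\lesssim1$ and $|Pr|_q\lesssim\sqrt\mu$, then $|P\tilde\psi|_q\lesssim\sqrt{\nu\mu}$ and $|P(\psi-\tilde\psi)|_q\lesssim\sqrt{\nu\mu\delta}$.*

*Proof.* Condition on $\mathcal F_{t-1}$. Let $(\Phi,\phi)$ be either $(I,1)$ or $(pH^{-1}-I,\sqrt\delta)$. The matrix $H^{-1}$ is a principal submatrix of $\Gamma_{J\cup D'}^{-1}$, and its conditional law does not depend on the past. So $|\Phi|_{3q}\lesssim\phi$ by Lemma A.4.

Put $\Psi=PX\Phi X^\top/p$, and let $\Pi$ be one of $P_J$, $P-P_J$, $Q$. Let $\Omega$ be an orthogonal map of the range of $\Pi$, extended by the identity. Replacing $X$ by $\Omega X$ preserves $H$ and the law of $X$, and changes $\Psi$ to $\Omega\Psi\Omega^\top$. When computing moments of $\|\Psi\Pi r\|$, we may therefore give $\Pi r$ an independent uniform direction in that range. Writing this direction as a normalized Gaussian vector gives
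$$|\Psi\Pi r|_q\lesssim\|\Pi r\|\ \big|\,\|\Psi\Pi\|_F\big|_q\big/\sqrt{{\rm rank}\,\Pi}.$$

For $\Pi=Q$, use $\|\Psi\Pi\|_F\le\|PX\|_F\|\Phi\|\|X\|/p$. The bound becomes $O(\phi\sqrt{\nu\mu}\,\|Qr\|)$.

For the other two choices, use $\|\Psi\Pi\|_F\le\|PX\|\|\Phi\|\|\Pi X\|_F/p$. The bound becomes $O(\phi\sqrt{\nu\delta}\,\|Pr\|)$.

Since $z$ is independent of $X$, we also have $|PX\Phi z/p|_q\lesssim\big|\,\|PX\Phi\|_F\big|_q/p\lesssim\phi\sqrt{\nu\mu}$.

Apply these bounds to $\tilde\psi$ and to
$$\psi-\tilde\psi=X(pH^{-1}-I)(X^\top r+z)/p+XX^\top Pr/p,$$
and integrate over the past. ∎

## B Proof of Theorem 5.1

Part (c) follows from (A.4), whose summands are nonnegative.

For (a), concurrent rehearsal has $g_t=0$. By (A.1),
$$\|Q_{K_{t+1}}b_{A_t}(v)\|^2=\|b_{A_t}(v)\|^2-\|b_{K_{t+1}}(v)\|^2.$$
Insert Lemma A.1 into (A.4). Comparing the result with $\mathcal L_T(v)=\mathbb E\|w_T\|^2-2\langle\mathbb Ew_T,v\rangle+\|v\|^2$ gives the two further claims.

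For (b), the blocks contained in $D_h$ are nested. Order $D_h$ so that they are initial segments. The QR decomposition is $V_{D_h}=\Omega_h\binom{S_h}{0}$, where $S_h$ is upper triangular with positive diagonal and $\Omega_h$ is Haar and independent of $S_h$. Then $P_{J_s}=\Pi_s$.

Put $e_h=S_h^{-\top}z_{D_h}$. The vector $\tilde w_h=w_h^*+\Omega_h\binom{e_h}0$ fits all of $D_h$. Hence $\mathcal P_{J_s}(w)=(I-\Pi_s)w+\Pi_s\tilde w_h$ for $J_s\subseteq D_h$, and so $w_T=\sum_hW_h\tilde w_h$.

The $e_h$ are centered, mutually independent, and independent of the Haar matrices. Changing the signs of one feature vector and its noise changes the sign of one coordinate of $e_h$. Its covariance is therefore diagonal.

By triangularity, the first $j$ coordinates of $e_h$ have squared norm $z_J^\top\Gamma_J^{-1}z_J$, where $J$ consists of the first $j$ samples. This has mean $\sigma^2j/(p-j-1)$, so coordinate $j$ has variance $\sigma^2\tau_j$. By rotation invariance, $\mathbb EW_h$ and $\mathbb EW_h^\top W_k$ are multiples of $I$. Expanding $\mathbb E\|w_T-v\|^2$ proves the formula.

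To evaluate the traces, let ${\rm loop}(\pi,\pi')$ be the number of components in the union of two pairings. Let ${\rm Wg}$ be the pseudo-inverse of the matrix $(p^{{\rm loop}(\pi,\pi')})$ indexed by the pairings of a given set. The Weingarten formula (Collins and Śniady, 2006; see Collins and Matsumoto, 2009, Theorem 2.1) states that a Haar orthogonal $\Omega$ satisfies
$$\mathbb E\prod_{l=1}^{2k}\Omega_{i_lj_l}=\sum_{\pi,\pi'}{\rm Wg}(\pi,\pi'),$$
where $\pi$ pairs only equal row indices and $\pi'$ pairs only equal column indices.

Each trace in (b) is a sum of traces of products of matrices $\Omega_{h_l}\Lambda_l\Omega_{h_l}^\top$, $l\le k$, with $\Lambda_l$ deterministic and diagonal. Give the points $2l-1$ and $2l$ the color $h_l$. Let $\pi_0$ pair $2l$ with $2l+1$ cyclically, and let $\pi_1$ pair $2l-1$ with $2l$. Expanding the trace in coordinates and applying the formula to each color gives
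$$\mathbb E\,{\rm tr}\prod_{l=1}^k\Omega_{h_l}\Lambda_l\Omega_{h_l}^\top=\sum_{\pi,\pi'}p^{{\rm loop}(\pi,\pi_0)}\prod_{\mathcal C}{\rm tr}\Big(\prod_{l:\,2l\in\mathcal C}\Lambda_l\Big)\prod_h{\rm Wg}(\pi|_h,\pi'|_h).\tag{B.1}$$
Here $\pi,\pi'$ run over color-preserving pairings, $\pi|_h$ is the restriction to color $h$, and $\mathcal C$ runs over the components of $\pi'\cup\pi_1$. ∎

## C Proof of Proposition 5.3

Let $P=P_{K_2}$, $Q=I-P$ and $r=w_2^*-w_1$. Since $w_1$ fits $K_2$, sequential rehearsal gives $w_2=w_1+QP_{D_2}r$.

Given the first task, $\|P_{D_2}r\|^2=Z\|r\|^2$ with $Z\sim{\rm Beta}(\frac n2,\frac{p-n}2)$. The component of $P_{D_2}r$ orthogonal to $r$ has uniform direction and squared norm $Z(1-Z)\|r\|^2$. Hence
$$\mathbb E[P_{D_2}rr^\top P_{D_2}\mid\mathcal F_1]=(\nu-p\eta)rr^\top+\eta\|r\|^2I,\qquad\eta=\frac{\mathbb EZ(1-Z)}{p-1}=\frac{n\vartheta}{p^2}.$$
The vector $e=w_1-w_1^*$ satisfies $Qe=e$ and $e+r=w_2^*-w_1^*$. Expanding the square gives
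$$\mathbb E[\|w_2-w_1^*\|^2\mid\mathcal F_1]=(1-\nu)\|e\|^2+\nu\|Q(w_2^*-w_1^*)\|^2+p\eta\|Pr\|^2-M\eta\|r\|^2.$$
The four squared norms have means $1-\nu$, $\ (1-\mu)d_{12}$, $\ \mu d_{12}$ and $1-\nu+\nu d_{12}$. Theorem 5.1(a) gives
$$\mathcal L_2^{\rm con}(w_1^*)=(1-\nu)\Big(1-\frac n{p-M}\Big)+\nu d_{12}+\frac{nM\,d_{12}}{p(p-n-M-1)}.$$
Subtract, using $M\eta=\nu\mu\vartheta$. ∎

## D Proof of Theorem 5.2

Write ${\rm Gap}_T(v)=\mathcal L_T^{\rm con}(v)-\mathcal L_T(v)$. By (A.4),
$${\rm Gap}_T(v)=\sum_t\omega_{t,T}\Big(2\,\mathbb E\langle g_t,Q_{K_{t+1}}b_{A_t}(v)\rangle-\mathbb E\|Q_{K_{t+1}}g_t\|^2\Big).\tag{D.1}$$
Since $\omega_{t,T}\le(1-\nu)^{T-t}$, Lemma A.3 applies to these weights.

### D.1 Identities for one task

Fix $t$ and drop it from $A,K,D,E,R,g,n'$. If $R=\emptyset$, then $g=0$ and the task contributes nothing to (D.1). Put
$$S=K\setminus R,\quad K'=K_{t+1},\quad V=V_A,\quad\Gamma=\Gamma_A,\quad X=V_D,\quad P=P_K,\quad Q=Q_K.$$
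We write $\Gamma_{RD}=V_R^\top V_D$, and similarly for other blocks. Let $w=w_{t-1}$, let $w^\circ=\mathcal P_{S\cup D}(w)$ be the model after the first block, and define
$$\varepsilon=w-\mathcal P_K(w),\qquad f=w^\circ-\mathcal P_K(w^\circ),\qquad r=w_t^*-\mathcal P_S(w).$$

The vector $w+g_{t-1}$ fits $K$, so $\varepsilon=-Pg_{t-1}$, with $g_0=0$. Also $\mathcal P_S(w)=w-P_S\varepsilon$.

Let $\psi,\tilde\psi$ be as in Lemma A.5, with $J=S$, $D'=D$ and this $r$. By (A.2), $w^\circ=\mathcal P_S(w)+Q_S\psi$. The map $w\mapsto w-\mathcal P_K(w)$ is affine with linear part $P$. It follows that
$$f=Q_S(\varepsilon+P\psi),\qquad Pr=-b_K(w_t^*)-Q_S\varepsilon,\qquad Qr=Q(w_t^*-w).\tag{D.2}$$

The later blocks give $w_t=w^\circ-V_R\alpha$ for some vector $\alpha$. Let $U$ be the $A\times R$ matrix with $U_{ij}=\Gamma_{ij}$ if the block of $j$ comes after that of $i$, and $U_{ij}=0$ otherwise. Let $U_K$ and $U_R$ denote its rows in $K$ and $R$.

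Each sample is fitted exactly when its block is processed, and only later blocks disturb it. Therefore $y_A-V^\top w_t=U\alpha$. This equation and its rows in $R$ give
$$g=V\Gamma^{-1}U\alpha,\qquad(\Gamma_R-U_R)\alpha=V_R^\top f.\tag{D.3}$$

Put $\theta=\max\{\|\Gamma-pI\|,\|U\|\}/p$ and $k=\|p\Gamma^{-1}\|$. Lemma A.4 bounds both, and also gives $|U_K|_q\lesssim\sqrt{pM}$.

The later projections are nonexpansive and fix $\mathcal P_K(w^\circ)$. So $\|V_R\alpha\|\le2\|f\|$, which implies
$$\|\alpha\|\le2\sqrt{k/p}\,\|f\|,\qquad\|g\|\le2k\theta\|f\|.\tag{D.4}$$

### D.2 Stability uniformly in time

**Lemma D.1.** *For all $t$, we have $|w_t|_{64}\lesssim1$, $\ |f|_{64}\lesssim\sqrt{\nu\mu}$ and $|g_t|_{32}\lesssim\sqrt{\nu\mu\delta}$.*

*Proof.* We start with a crude bound. By (A.1) and nonexpansiveness,
$$\|w^\circ\|\le\|Q_Dw\|+\|b_{S\cup D}(0)\|,\qquad\|w_t\|\le\|w^\circ\|+2\|b_K(0)\|.$$
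Since $X$ is independent of $w$, we have $|Q_Dw|_{128}\le(1-\nu)^{1/128}|w|_{128}$. Iterating shows that $w_t$, $w^\circ$ and $f=Pw^\circ-b_K(0)$ are $O(1/\nu)=O(p)$ in $L^{128}$.

Let $\Lambda=\max_{s\le T}|Q_{K_{s+1}}w_s|_{64}$, which is therefore finite. By (D.2),
$$|Pr|_{64}\lesssim\sqrt\mu+|g_{t-1}|_{64},\qquad|Qr|_{64}\le1+\Lambda.$$
Lemma A.5 then gives
$$|f|_{64}\lesssim|g_{t-1}|_{64}+\sqrt{\nu\mu}\,(1+\Lambda).\tag{D.5}$$

On the event $\theta\le\delta^{1/4}$ we have $2k\theta\le4\delta^{1/4}$. On its complement, Lemma A.4 and the crude bound show that $2k\theta\|f\|$ contributes $O(pe^{-c\sqrt p})$ in $L^{64}$. This is $O(1/p)$, and $1/p\le\sqrt{\nu\mu}$. For small $\delta$, (D.4) and (D.5) thus give
$$|g_t|_{64}\le\tfrac12|g_{t-1}|_{64}+C\sqrt{\nu\mu}\,(1+\Lambda).$$
Hence $|g_t|_{64}\lesssim\sqrt{\nu\mu}\,(1+\Lambda)$ for all $t$.

Now take $L^{32}$ norms in (A.3) with $v=0$. We have $|\beta_t|_{32}\le(\mathbb E\beta_t)^{1/32}\le1-\nu/32$. Also $|Q_{K'}b_A(0)|_{64}^2\lesssim|E|/p$ by (D.6) below, whose proof does not use this lemma. Lemma A.3 gives
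$$\Lambda^2\lesssim1+\mu(1+\Lambda)^2,$$
so $\Lambda\lesssim1$ for small $\delta$.

The bound on $f$ now follows from (D.5), and the bound on $g_t$ from (D.4). The bound on $w_t$ follows from $w_t=Q_{K'}w_t+b_{K'}(0)-P_{K'}g_t$. ∎

### D.3 Expansion for general tasks

Write $Q_{K'}b_A(v)=b_A(v)-b_{K'}(v)=V\lambda$. By (D.3),
$$\langle g,Q_{K'}b_A(v)\rangle=\alpha^\top U^\top\lambda.$$
We approximate $U^\top\lambda$ and $\alpha$ in turn.

**The vector $U^\top\lambda$.** Let $\zeta\in\mathbb R^A$ have entries $y_i-x_i^\top v$ on $E$ and zeros on $K'$. The vector $\Gamma\lambda$ vanishes on $K'$ and equals $\zeta_E-V_E^\top b_{K'}(v)$ on $E$.

Since $V_E$ is independent of $b_{K'}(v)$, we have $|\Gamma\lambda-\zeta|_{128}\lesssim\sqrt{\mu|E|}$. Also $|\zeta|_{128}\lesssim\sqrt{|E|}$. Lemma A.4 gives
$$|V\lambda|_{64}\lesssim\sqrt{|E|/p},\qquad|p\lambda-\zeta|_{64}\lesssim\sqrt{\delta|E|}.\tag{D.6}$$

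Let $\tilde\zeta$ equal $\zeta$, except that its entries on $D\cap E$ are $x_i^\top Q(w_t^*-v)+z_i$.

By (A.2), $X\lambda_D$ is the difference of two vectors $\psi$ from Lemma A.5. They have $(J,D')=(K,D)$ and $(J,D')=(K\cap K',D\cap K')$, with $r_J=w_t^*-\mathcal P_J(v)$ in place of $r$. In both cases,
$$Qr_J=Q(w_t^*-v),\qquad Pr_J=b_K(v)-b_K(w_t^*)-b_J(v).$$
So the hypotheses of that lemma hold, and the difference of the two vectors $\tilde\psi$ is $X\tilde\zeta_D/p$. This gives
$$|PX\tilde\zeta_D/p|_{64}\lesssim\sqrt{\nu\mu},\qquad|PX(\lambda-\tilde\zeta/p)_D|_{64}\lesssim\sqrt{\nu\mu\delta}.$$

Every $e\in\mathbb R^A$ satisfies $U^\top e=U_K^\top e_K+V_R^\top PXe_D$. Together with (D.6), we obtain
$$|U^\top\tilde\zeta/p|_8\lesssim\sqrt{\mu(n+|E|)},\qquad|U^\top(\lambda-\tilde\zeta/p)|_8\lesssim\sqrt{\delta\mu(n+|E|)}.\tag{D.7}$$

**The vector $\alpha$.** Return to $r,\psi,\tilde\psi$ from Appendix D.1, and put
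$$\rho=X^\top Q(w_t^*-w)+z_D,\qquad\tilde\alpha=V_R^\top\tilde\psi/p=\Gamma_{RD}\,\rho/p^2.$$
By (D.2) and Lemma D.1, $|r|_{32}\lesssim1$ and $|Pr|_{32}\lesssim\sqrt\mu$. By (D.2) and (D.3),
$$p(\alpha-\tilde\alpha)=(pI-\Gamma_R+U_R)\alpha+V_R^\top Q_S\varepsilon-V_R^\top P_S\,P\psi+V_R^\top P(\psi-\tilde\psi).$$

Each term is $O(\sqrt{p\nu\mu\delta})$ in $L^8$. For the first, use (D.4) and Lemma D.1. For the second, use $\|\varepsilon\|\le\|g_{t-1}\|$. For the last two, use Lemma A.5 and $\|V_R^\top P_S\|=\|\Gamma_{RS}\Gamma_S^{-1}V_S^\top\|\le\theta\sqrt{kp}$. Hence
$$|\tilde\alpha|_8\lesssim\sqrt{\nu\mu/p},\qquad|\alpha-\tilde\alpha|_8\lesssim\sqrt{\nu\mu\delta/p}.\tag{D.8}$$

**The main term.** By (D.7) and (D.8),
$$\mathbb E\,\alpha^\top U^\top\lambda=p^{-3}\,\mathbb E\big[\tilde\zeta^\top U\Gamma_{RD}\,\rho\big]+O\big(\sqrt\delta\,\mu(n+|E|)/p\big).$$

Condition on $\mathcal F_{t-1}$ and $PX$. This fixes $U$, $\Gamma_{RD}$ and $\tilde\zeta_K$, while $(QX,z_D)$ remains centered Gaussian. Thus $\rho$ has conditional mean zero. For $i\in D\cap E$ and $j\in D$, the conditional mean of $\tilde\zeta_i\rho_j$ is $s\,1_{i=j}$, where
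$$s=\langle w_t^*-w,\ Q(w_t^*-v)\rangle+\sigma^2.$$
It follows that
$$\mathbb E\big[\tilde\zeta^\top U\Gamma_{RD}\,\rho\big]=\mathbb E\Big[s\sum_{i\in D\cap E}\sum_{j\in R}\Gamma_{ij}^2\Big]=n'\,\mathbb E[s\,{\rm tr}\,\Gamma_R].$$

We have ${\rm tr}\,\Gamma_R=p|R|(1+O(\theta))$. Removing $Q$ changes $s$ by $O(\sqrt\mu)$ in $L^2$. Also $\mathbb E\|g\|^2\lesssim\nu\mu\delta$. Summing in (D.1) with Lemma A.3 gives
$${\rm Gap}_T(v)=\sum_t\gamma_{t,T}\big(\langle w_t^*-v,\ w_t^*-\mathbb Ew_{t-1}\rangle+\sigma^2\big)+O(\kappa_T\sqrt\delta).$$

Since $\sum_t\gamma_{t,T}\lesssim\kappa_T\le\mu$, this shows that $|{\rm Gap}_t(v)|\lesssim\mu$ for every horizon $t$ and every unit vector $v$. The identity
$${\rm Gap}_t(v)-{\rm Gap}_t(-v)=4\langle\mathbb Ew_t-u_t,v\rangle$$
then gives $\|\mathbb Ew_t-u_t\|\lesssim\mu$. Therefore
$${\rm Gap}_T(v)=\sum_t\gamma_{t,T}\big(\langle w_t^*-v,\ w_t^*-u_{t-1}\rangle+\sigma^2\big)+O(\kappa_T\sqrt\delta).\tag{D.9}$$

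### D.4 Higher-order expansion for identical tasks

Suppose all $w_h^*=v$, with $\|v\|=1$ and $\sigma=0$. Then $b_J(v)=0$, and only the last term of (D.1) remains. Since $V^\top g=U\alpha$,
$$\|Q_{K'}g\|^2=(U\alpha)^\top\Gamma^{-1}U\alpha-(U\alpha)_{K'}^\top\Gamma_{K'}^{-1}(U\alpha)_{K'}=\frac{\|(U\alpha)_E\|^2}p+O\Big(\frac{k\theta\|U\alpha\|^2}p\Big).$$

Given $\mathcal F_{t-1}$ and $PX$, we have $\rho\sim\mathcal N(0,Y_{t-1}I_n)$. Replacing $\alpha$ by $\tilde\alpha$ through (D.8) gives
$$\mathbb E\|Q_{K'}g\|^2=p^{-5}\,\mathbb E[Y_{t-1}Z]+O(\nu\mu\delta^{3/2}),\qquad Z=\sum_{i\in E}\sum_{j\in D}(U\Gamma_{RD})_{ij}^2.\tag{D.10}$$
From $Z\le\|U\|^2\|V_R\|^2\|PX\|_F^2$ we get $|Z|_2\lesssim p^5\nu\mu\delta$.

**Concentration of $Y_t$.** Let $\bar Y_t=\prod_{s\le t}\beta_s$. By (A.3) and Lemma D.1,
$$|Y_t-\bar Y_t|_2\lesssim\sum_{s\le t}(1-\nu/2)^{t-s}\nu\mu\delta\lesssim\mu\delta.$$
Since $\mathbb E\beta_t^2\le1-\nu$ and ${\rm Var}\,\beta_t\lesssim n/p^2$, independence gives
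$${\rm Var}\,\bar Y_t\le(1-\nu){\rm Var}\,\bar Y_{t-1}+Cn/p^2.$$
So ${\rm Var}\,\bar Y_t\lesssim1/p$, and $|Y_t-\omega_{0,t}|_2\lesssim\sqrt\delta$.

**The mean of $Z$.** We have $(U\Gamma_{RD})_{ij}=x_i^\top Wx_j$, where $W$ is the sum of $x_lx_l^\top$ over the $\ell=\ell_t(i)$ samples in blocks after that of $i$. The matrix $W$ is independent of $x_i$ and $x_j$.

If $i\ne j$, the second moment is $\mathbb E\,{\rm tr}\,W^2=\ell p(p+\ell+1)$. If $i=j$, then $\ell=|R|$ and the second moment is $\ell(\ell+2)p(p+2)$. Summing gives
$$\mathbb EZ=p^2\chi_t(1+O(\delta)),\qquad\chi_t\lesssim nM(n+M)=p^3\nu\mu\delta.$$

Thus (D.10) equals $\omega_{0,t-1}\chi_t/p^3+O(\nu\mu\delta^{3/2})$. Since $\omega_{t,T}\,\omega_{0,t-1}=\omega_{0,T}+O(\delta\,\omega_{t,T})$, summing in (D.1) gives
$${\rm Gap}_T(v)=-\xi_T+O(\kappa_T\delta^{3/2}),\qquad\xi_T\lesssim\kappa_T\delta.\tag{D.11}$$

### D.5 Combining the expansions

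Drop the normalization and put $v_h=w_h^*-v$. For fixed features,
$$w_T-v=\Phi_0v+\sum_h\Phi_hv_h+\Psi z$$
for some matrices $\Phi_h,\Psi$. An orthogonal transformation of all features conjugates each $\Phi_h$, so each $\mathbb E\Phi_h^\top\Phi_k$ is a multiple of $I$. Hence ${\rm Gap}_T(v)$ is a linear combination of $\sigma^2$ and the inner products among $v,v_1,\dots,v_T$.

The sum in (D.9) has the same form, without a $\|v\|^2$ term. The remainder in (D.9) is therefore
$${\rm Rem}=e_0\|v\|^2+\sum_he_h\langle v,v_h\rangle+\mathcal E(v_1,\dots,v_T,\sigma),$$
where the numbers $e_h$ do not depend on the tasks and $\mathcal E$ is a quadratic form. By (D.9) and homogeneity, for all choices of the arguments,
$$|{\rm Rem}|\lesssim\kappa_T\sqrt\delta\,\big(\|v\|^2+\max_h\|v_h\|^2+\sigma^2\big).$$

Taking $v=0$ gives $|\mathcal E|\lesssim\kappa_T\sqrt\delta\,(\max_h\|v_h\|^2+\sigma^2)$.

Next take a unit vector $v$ and $\sigma=0$. Subtract the values of ${\rm Rem}$ at $v_h={\rm sign}(e_h)v$ and at $v_h=-{\rm sign}(e_h)v$. This gives $\sum_{h\ge1}|e_h|\lesssim\kappa_T\sqrt\delta$.

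Finally, (D.11) says that $e_0=-\xi_T+O(\kappa_T\delta^{3/2})$. These three bounds prove the theorem. ∎

## E Proof of Theorem 5.4

For unit ground truths, $\Delta(w_i^*)\le\sigma^2+\frac32d_{\max}$. The formula for $u_{t-1}$ gives
$$2\langle w_t^*-w_i^*,\ w_t^*-u_{t-1}\rangle=d_{ti}+\sum_{j<t}a_{j,t-1}(d_{tj}-d_{ij}),\tag{E.1}$$
where the $a_{j,t-1}$ are nonnegative and sum to $1-\omega_{0,t-1}$.

If $\bar w$ is the mean ground truth, then $\sum_{i<j}d_{ij}=T\sum_i\|w_i^*-\bar w\|^2\ge Td_{\max}/2$. This proves $L\le T-1$.

**Part (a).** Put $\eta=\nu T+\sqrt\delta$. Since $\delta\le2\nu$ and $L\le T$, the assumption makes $\eta L$ as small as we wish by choosing $C$ large. We also have $\kappa_T=\nu\mu T$, and every weight $\omega$ is $1-O(\nu T)$.

For $2\le t\le\tau\le T$, define at horizon $\tau$
$$\phi_{t,\tau}=\frac{n_t'}n,\qquad\phi'_{t,\tau}=\frac{\chi_t}{nM(n+M+1)}.$$
For sequential rehearsal,
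$$\chi_t=n_t'M(n+M+1)+n\sum_{i\in E_t\cap K_t}\ell_t(i),$$
and the last sum is at most $M^2/2\le M(n+M+1)/4$. So both arrays lie in $[\frac12,\frac54]$, are at least $1$ when $t=\tau$, and do not depend on $\tau$ when $t<\tau$.

Theorem 5.2 and (E.1) give
$$\frac{{\rm Gap}_\tau(w_i^*)}{\nu\mu}=\sum_{t=2}^\tau\phi_{t,\tau}(d_{ti}+2\sigma^2)-\frac{n+M+1}p\sum_{t=2}^\tau\phi'_{t,\tau}+O\big(T\eta L(\bar d+\sigma^2+\delta)\big).\tag{E.2}$$

For generalization, take $\tau=T$ and average over $i\le T$. Each unordered pair of tasks occurs once or twice. The first sum is therefore $\asymp T(\bar d+\sigma^2)$, and the subtracted term is $\asymp T\delta$.

For forgetting, subtract (E.2) at $\tau=i$ from (E.2) at $\tau=T$. The terms with $t<i$ cancel and $d_{ii}=0$, so the distances contribute $\sum_{t>i}\phi_{t,T}d_{ti}$. The properties of the arrays give
$$\frac{T-i}4\le\sum_{t=2}^T\phi_{t,T}-\sum_{t=2}^i\phi_{t,i}\le\frac{3(T-i)}2,$$
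and the same bounds for $\phi'$. Averaging over $i<T$ again yields a positive term $\asymp T(\bar d+\sigma^2)$ and a subtracted term $\asymp T\delta$.

In both cases the error in (E.2) is absorbed because $\eta L$ is small.

**Part (b).** Put $a=1-\omega_{0,t-1}\in[0,1]$. The average of (E.1) over $i\le T$ is at least
$$\Big(1-\frac1T\Big)d+a\Big[d-\frac32\Big(1-\frac1T\Big)d\Big].$$
This is affine in $a$ and at least $d/2$ at both endpoints. Regularity gives
$$\sum_{t=2}^T\gamma_{t,T}\ge\nu\mu\sum_{j=0}^{T-2}(1-2\nu)^j\gtrsim\kappa_T.$$
Theorem 5.2 and $\xi_T\lesssim\kappa_T\delta$ now give
$$G_T^{\rm con}-G_T^{\rm seq}\ge\kappa_T\big[(c-C\sqrt\delta)(d+\sigma^2)-C\delta\big],$$
which proves the claim for small $\delta$.

**Part (c).** The Gram matrix of the tasks is $\frac d2I+(1-\frac d2)\mathbf 1\mathbf 1^\top$. It is realizable in $\mathbb R^p$ for every $d\in[0,2]$, and it is affine in $d$. By Appendix D.5,
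$$G_T^{\rm con}-G_T^{\rm seq}=s_1d-s_0$$
exactly, for numbers $s_0,s_1$ that do not depend on $d$.

The average of (E.1) over $i$ is $d(1-\omega_{0,t-1}/T)$. Applying Theorem 5.2 at $d=0$ and at $d=2$ gives
$$s_0=\xi_T+O(\kappa_T\delta^{3/2}),\qquad s_1=\frac12\sum_{t=2}^T\gamma_{t,T}\Big(1-\frac{\omega_{0,t-1}}T\Big)+O(\kappa_T\sqrt\delta).$$
The last sum is $\gtrsim\kappa_T$, so $s_1>0$ for small $\delta$. The threshold is $d^*=s_0/s_1$, and $\xi_T\lesssim\kappa_T\delta$ gives the stated expansion. ∎
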